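# Outliers and the iteration count of the concave–convex procedure with exponential squared loss for the spatial autoregressive model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Spatial autoregressive model; Exponential squared loss; DC decomposition; Iteration complexity; Variable selection

## Abstract

The penalized exponential squared loss estimator of the spatial autoregressive model is computed by the concave–convex procedure (CCCP), after the loss is written as a difference $u-v$ of convex functions. The loss ignores gross outliers. We ask whether the algorithm does. Fix the spatial coefficient and the number of covariates. Suppose that the design has light tails and is not concentrated near a hyperplane, and that the starting point fits a fixed fraction of the data. Then all but $O(\Lambda\delta^{-1}\log^C(1/\delta))$ iterates are $\delta$-stationary, where $\Lambda$ measures $v''$ near the residuals and the constants depend on neither the sample size nor the responses. The general rate for CCCP is $\delta^{-2}$. With two or more covariates, no $C^2$ decomposition improves on $\delta^{-1}$ in the worst case. For bounded covariates and residuals up to $M$, the worst case is, up to logarithms, $M^2/\delta$ for the quartic decomposition in use and $1/\delta$ for a Huber-type one. For block weight matrices and errors of tail index $\alpha<2$, the quartic iterates converge on the time scale $n^{2/\alpha-1}$ to a gradient flow in a random metric. Finally, with positive penalty weights, one large outlier in the covariates confines CCCP approximately to a half-space, whatever the $C^2$ decomposition.

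## 1. Introduction

Responses observed on regions or on a network are often described by the spatial autoregressive (SAR) model

$$Y=\rho WY+X\beta+\varepsilon .$$

To select variables in the presence of outliers, Song et al. (2021) combined the exponential squared loss $\phi(t)=1-\exp(-t^2/\gamma)$ of Wang et al. (2013) with the adaptive lasso (Zou, 2006). They alternate a search over $\rho$ with a minimization over $\beta$. The latter uses the concave–convex procedure (Pham Dinh and Le Thi, 1997; Yuille and Rangarajan, 2003) with the decomposition

$$\phi=(\phi+v_{\rm q})-v_{\rm q},\qquad v_{\rm q}(t)=t^4/(3\gamma^2). \tag{1}$$

Their operation count contains the number of CCCP iterations as an undetermined factor. A remote observation hardly affects $\phi$, but it strongly affects both terms of (1). We therefore ask how this factor depends on the outliers, and whether another decomposition makes the algorithm as robust as the loss.

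The choice of decomposition is known to matter. Salakhutdinov et al. (2003) expressed the local rate of CCCP through the curvatures of the two parts. Bomze and Locatelli (2004) and Ahmadi and Hall (2018) studied undominated decompositions of polynomials. For general problems with Lipschitz gradients, CCCP reaches a $\delta$-stationary point in $O(\delta^{-2})$ iterations, and this order is tight (Abbaszadehpeivasti et al., 2024; Rotaru et al., 2025). Łojasiewicz inequalities give better rates for one fixed objective (Le Thi et al., 2018; see Josz, 2023, for gradient descent), but their constants depend on the data in an unspecified way.

In robust regression, guarantees for nonconvex losses have been obtained under sampling models that make the criterion locally well behaved (Loh, 2017; Mei et al., 2018; Hammouda et al., 2024). Our main bound needs neither a sampling model nor local convexity. Its proof uses the idea, due to Yomdin (1983), that a polynomial has few nearly critical values; see also D'Acunto and Kurdyka (2006).

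The contributions are as follows. Each concerns the $\beta$-subproblem with $\rho$, $\gamma$ and the dimension $p$ fixed.

1. Under conditions on the design and the starting point, we bound the iteration count by a curvature factor times $\delta^{-1}$, up to logarithms. For $p\ge2$ we prove a lower bound for every $C^2$ decomposition. The bounds match up to logarithms for (1) and for a Huber-type decomposition, which is therefore nearly optimal.
2. For block weight matrices and errors of tail index $\alpha<2$, we find the scaling limit of the iterates under (1). From a non-sparse root-$n$ start, (1) deletes no variable in $o(n^{2/\alpha-1}/\log n)$ iterations. The Huber-type decomposition finds the support of the population target in one.
3. With positive penalty weights, no $C^2$ decomposition protects CCCP against one large outlier in the covariates. We give a modified procedure that can pass such an outlier.

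Section 2 describes the algorithm. Section 3 gives the worst-case and large sample results. Section 4 treats single outliers, and Section 5 concludes. Proofs are in the Appendix.

Throughout, DC means difference of convex functions, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that may change from line to line.

## 2. Estimation and the concave–convex procedure

### 2.1. The subproblem for the regression coefficients

The matrix $W$ is nonnegative, with zero diagonal and unit row sums. The design $X$ has rows $X_i\in\mathbb R^{1\times p}$ and full column rank. For the current value of $\rho$, put $y=(I_n-\rho W)Y$ and $r_i(\beta)=y_i-X_i\beta$. The subproblem is to minimize

$$L=f+P,\qquad f(\beta)=\frac1n\sum_{i=1}^n\phi(r_i(\beta)),\qquad P(\beta)=\sum_{j=1}^p\lambda_j|\beta_j|,\quad\lambda_j\ge0 .$$

A point $\beta$ is *$\delta$-stationary* if $\partial L(\beta)=\nabla f(\beta)+\partial P(\beta)$ contains a vector of norm at most $\delta$.

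### 2.2. The iteration

A *decomposition* is a convex $C^2$ function $v$ such that $u=\phi+v$ is convex. Put

$$V(\beta)=\frac1n\sum_{i=1}^nv(r_i(\beta)),\qquad D(\beta,\beta')=V(\beta)-V(\beta')-\nabla V(\beta')^T(\beta-\beta').$$

In Bregman form (Faust et al., 2023), CCCP solves the convex problems

$$\beta^{k+1}\in\operatorname*{argmin}_\beta\,\{L(\beta)+D(\beta,\beta^k)\}. \tag{2}$$

Since $v''>0$ on both tails and $u'-v'\to0$ at infinity, $u(t)-v'(r)t$ is coercive in $t$ for every $r$. Hence a minimizer exists, and we allow any exact minimizer. The optimality condition and the convexity of (2) give

$$g_{k+1}:=\nabla V(\beta^k)-\nabla V(\beta^{k+1})\in\partial L(\beta^{k+1}), \tag{3}$$

$$L(\beta)+D(\beta,\beta^k)\le L(\beta^k)\quad\text{for all }\beta\text{ on the segment }[\beta^k,\beta^{k+1}]. \tag{4}$$

Let $N(\delta)$ be the number of indices $k\ge1$ for which $\beta^k$ is not $\delta$-stationary.

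### 2.3. The Huber-type decomposition

The loss is convex on $[-t_0,t_0]$, where $t_0=\sqrt{\gamma/2}$, and concave on each tail. Define

$$u_{\rm h}(t)=\begin{cases}\phi(t),&|t|\le t_0,\\ \phi(t_0)+\phi'(t_0)(|t|-t_0),&|t|>t_0,\end{cases}\qquad v_{\rm h}=u_{\rm h}-\phi .$$

Then $v_{\rm h}''=\max(-\phi'',0)\le4e^{-3/2}/\gamma$, and every decomposition satisfies $v''\ge v_{\rm h}''$. The construction is the classical Jordan decomposition of $\phi'$. It is analogous to writing the ramp loss as a difference of hinge losses (Collobert et al., 2006).

## 3. Iteration complexity and large sample properties

### 3.1. Worst-case bounds

Fix $K>0$ and $\mu\in(0,1)$.

**Assumption 1.** $n^{-1}\sum_i\exp(\|X_i\|/K)\le2$.

**Assumption 2.** For every unit vector $e$, at most $n\mu^2/25$ rows satisfy $|X_ie|\le1/K$.

**Assumption 3.** $L(\beta^0)\le1-\mu$.

For any $\mu$ and a suitable $K$, Assumptions 1 and 2 hold with probability tending to one for independent rows from a nondegenerate Gaussian law. Assumption 3 holds if the penalty is small and a fixed fraction of the initial residuals is moderate. The other residuals are arbitrary and may form a majority. Descent steps in $\rho$ or $\beta$ preserve Assumption 3, so the next theorem applies to every call of CCCP within block coordinate descent.

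**Theorem 1 (Upper bound).** *Suppose that Assumptions 1–3 hold. There is $R=R(\gamma,K,\mu)$ such that, for every decomposition, all iterates lie within distance $R$ of $\beta^0$. Put*

$$\Lambda=1+\sup_{\|\beta-\beta^0\|\le3R}\|\nabla^2V(\beta)\| .$$

*Then, for $0<\delta\le1$,*

$$N(\delta)\le C\,\Lambda\,\delta^{-1}\{\log(e/\delta)\}^{C_p},$$

*where $C_p$ depends only on $p$, and $C$ only on $p,\gamma,K,\mu$.*

For $v_{\rm h}$ we have $\Lambda\le C$. For $v_{\rm q}$ we have $\Lambda\le C\{1+n^{-1}\sum_ir_i(\beta^0)^2\|X_i\|^2\}$. The bound for (1) thus contains a least squares criterion, which is what the loss was chosen to avoid. The next theorem shows that this factor is needed.

**Theorem 2 (Lower bound).** *Let $p\ge2$. There are positive constants $K,\mu,c,C,\delta_0$, depending only on $p$ and $\gamma$, with the following property. Take any decomposition, any $t\in\mathbb R$ and any $\delta\in(0,\delta_0]$. For all large $n$ there exist $X,y,\lambda,\beta^0$ satisfying Assumptions 1–3, with $\|X_i\|=1$ and $|r_i(\beta^0)|\le|t|+C$, such that $\beta^k$ is not $\delta$-stationary for any*

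$$k\le c\,\{1+v'(t+1)-v'(t)\}/\delta .$$

Every $y$ equals $(I_n-\rho W)Y$ for some $Y$ when $\rho<1$, so these examples occur for every weight matrix.

Let $N_v(M,\delta)$ be the supremum of $N(\delta)$ over all problems that satisfy Assumptions 1–3 with the constants of Theorem 2, and that have $\|X_i\|\le1$ and $|r_i(\beta^0)|\le M$. On this class $\Lambda\le1+\sup_{|t|\le M+3R}v''(t)$. The two theorems give the following.

**Corollary 1.** *Let $p\ge2$ and $\delta\le\delta_0$, and let $M$ exceed a constant depending on $p$ and $\gamma$.*

(i) *Up to constants and a power of $\log(e/\delta)$, $N_{v_{\rm q}}(M,\delta)$ equals $M^2/\delta$ and $N_{v_{\rm h}}(M,\delta)$ equals $1/\delta$.*

(ii) *Every decomposition has $N_v(M,\delta)\ge c/\delta$.*

(iii) *If $v''$ is monotone on each tail, then $\sup_MN_v(M,\delta)<\infty$ if and only if $v''$ is bounded.*

### 3.2. Heavy-tailed errors

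The slowdown also occurs with random data. Let $Y$ follow the SAR model with parameters $(\rho^*,\beta^*)$.

**Assumption 4.** $W=I_{n/m}\otimes B$ for a fixed $m\times m$ matrix $B$, and $\rho,\rho^*\in[0,1)$ are fixed. The rows $X_i$ are i.i.d., with finite fourth moments and $E(X_1^TX_1)$ positive definite. The errors are i.i.d. and independent of $X$, and $\Pr(|\varepsilon_1|>t)\sim c_0t^{-\alpha}$ with $c_0>0$ and $0<\alpha<2$.

Song et al. (2021) simulate from weight matrices of this form. Put

$$F(\beta)=Ef(\beta),\qquad a_n=n^{2/\alpha-1},\qquad A=(I_m-\rho B)(I_m-\rho^*B)^{-1}.$$

Let $Q_1,Q_2,\dots$ be independent copies of $\sum_{i\le m}A_{iJ}^2X_i^TX_i$, where $J$ is uniform on $\{1,\dots,m\}$ and independent of $X$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process on $(0,\infty)$. Define the stable random matrix

$$\mathcal V=\frac4{\gamma^2}\sum_{l\ge1}(c_0/\Gamma_l)^{2/\alpha}Q_l .$$

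**Theorem 3 (Scaling limit).** *Suppose that Assumption 4 holds, and that $\lambda\to0$ and $\beta^0\to b$ in probability, with $b$ nonrandom. Then $\mathcal V$ is almost surely positive definite. With $v=v_{\rm q}$, the process $t\mapsto\beta^{\lfloor ta_n\rfloor}$ converges in distribution, uniformly on bounded intervals, to the solution of*

$$\mathcal V\,\dot x(t)=-\nabla F(x(t)),\qquad x(0)=b .$$

*If $0<\delta<\|\nabla F(b)\|$, the index of the first $\delta$-stationary iterate has exact order $a_n$ in probability.*

With Cauchy errors, (1) therefore requires of the order of $n$ convex programs. For Gaussian covariates, Theorem 1 gives $O_p(1)$ programs with $v_{\rm h}$ under any error law. It gives the same with $v_{\rm q}$ under finite variance, so simulations with normal mixtures would not reveal this growth.

A consistent starting point does not remove the problem.

**Assumption 5.** $\nabla F(b)=0$, $\nabla^2F(b)$ is positive definite, and $\beta^0-b=O_p(n^{-1/2})$. Moreover $\|\lambda\|=O_p(n^{-1/2}\log n)$ and, in probability, $\sqrt n\lambda_j\to0$ if $b_j\neq0$ and $\sqrt n\lambda_j\to\infty$ if $b_j=0$.

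An example is $\rho=\rho^*$, Cauchy errors, $b=\beta^*$, the least absolute deviation estimator as $\beta^0$, and $\lambda_j=\log n/(n|\beta_j^0|)$. In general $b$ is a local minimizer of the population criterion and need not equal $\beta^*$.

**Theorem 4 (Variable selection).** *Suppose that Assumptions 4 and 5 hold.*

(i) *With $v=v_{\rm q}$ and $k_n=o(a_n/\log n)$, we have $\max_{k\le k_n}\|\beta^k-\beta^0\|=o_p(n^{-1/2})$. If each $\sqrt n|\beta_j^0|$ is bounded away from zero in probability, then with probability tending to one none of these iterates has a zero coordinate.*

(ii) *With $v=v_{\rm h}$, with probability tending to one, every $\beta^k$ with $k\ge1$ has the same support as $b$. Let $\hat\beta$ minimize $L$ on a sufficiently small fixed ball around $b$. Then $\sup_k\theta^{-k}\|\beta^k-\hat\beta\|=O_p(n^{-1/2})$ for a constant $\theta\in(0,1)$.*

## 4. Single outliers and a modified algorithm

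In this section $n$, $\lambda$ and $\beta^0$ are fixed.

### 4.1. An outlier in the response

Through the spatial lag, one wrong response enters several residuals. It can therefore freeze all the coefficients at once.

**Proposition 1.** *Let $\rho>0$, and add $M$ to the observed $Y_j$. Suppose that $X_j$ and the rows $X_i$ with $w_{ij}>0$ span $\mathbb R^p$. With $v=v_{\rm q}$, there is a constant $C$ such that $\|\beta^k-\beta^0\|\le Ck/M^2$ for all $k$ and all large $M$.*

For large $M$, any fixed tolerance on the step length or on the decrease of $L$ is then met at the first iteration. The procedure returns essentially its starting point.

### 4.2. An outlier in the covariates

Here the choice of decomposition does not help.

**Theorem 5.** *Suppose that all $\lambda_j>0$. Replace $X_1$ by $Mz$, where $z$ is a unit row vector with $z\beta^0\le0$, and leave $Y$ unchanged. For every decomposition there is $M_0$ such that, for all $M\ge M_0$,*

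$$z\beta^k\le(2|y_1|+1)/M\qquad\text{for every }k\ge0 .$$

The replacement changes $L$ by at most $1/n$ at every point. Yet a minimizer $\hat\beta$ with $z\hat\beta>0$ cannot be approached in any number of iterations once $M$ is large.

### 4.3. A folded procedure

The barrier arises because (2) charges a large residual for changing sign. As in the local linear approximation of Zou and Li (2008), we can avoid this by working with $|t|$. For $r\in\mathbb R$, let $m_r$ be the even function defined by

$$m_r(r)=\phi(r),\qquad m_r'(t)=\min\{u_{\rm h}'(t),\ \phi'(\max(|r|,t_0))\}\quad(t\ge0).$$

This is a convex Huber-type loss whose clipping level depends on $r$.

> **Algorithm 1** (Folded procedure)
>
> 1. Choose $\beta^0$.
> 2. For $k=0,1,\dots$, let $\beta^{k+1}$ minimize $n^{-1}\sum_im_{r_i(\beta^k)}(r_i(\beta))+P(\beta)$.

**Proposition 2.** (i) *Under Assumptions 1–3, Algorithm 1 satisfies the bound of Theorem 1 with $\Lambda$ replaced by a constant depending only on $\gamma$ and $K$.*

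(ii) *In the setting of Theorem 5, let $\bar\beta^0=\beta^0,\bar\beta^1,\dots,\bar\beta^k$ be the iterates of Algorithm 1 with the first summand deleted. If they are uniquely determined and $z\bar\beta^l\neq0$ for $l<k$, then $\beta^k\to\bar\beta^k$ as $M\to\infty$.*

The majorants of iteratively reweighted least squares (Holland and Welsch, 1977) are also even, and they avoid the barrier for the same reason.

## 5. Conclusions and discussions

Under the assumptions stated above, the findings are as follows.

- The influence of a residual on the estimator is governed by $\phi'$, whereas its influence on the running time is governed by $v''$.
- Replacing $v_{\rm q}$ by $v_{\rm h}$ makes the iteration bound independent of the size of the response outliers. For $p\ge2$, no decomposition has a better worst case, apart from logarithms.
- An outlier in the covariates calls for a change of procedure, since no change of decomposition removes the barrier.

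The constants in Theorem 1 may grow quickly with $p$, and we have not determined the correct power of the logarithm. We assume that each convex program is solved exactly, and we do not bound the number of outer updates of $\rho$. These questions, and a numerical comparison, remain open.

## Appendix. Proof of theorems

**Proof of Theorem 1.**

*Step 1: the iterates are bounded.* By (4), $f\le L\le1-\mu$ on the polygonal path through the iterates. Let $\tau=\{\gamma\log(2/\mu)\}^{1/2}$. At each point of the path the average of $e^{-r_i^2/\gamma}$ is at least $\mu$. Hence the set $\{i:|r_i(\beta)|\le\tau\}$ has at least $n\mu/2$ elements.

If two points are at least $2\tau K$ apart, Assumption 2 shows that their sets share at most $n\mu^2/25$ elements. Put $n_0=\lceil4/\mu\rceil\le5/\mu$. If the path contained $n_0$ points pairwise this far apart, the union of their sets would have at least

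$$n\{n_0\mu/2-n_0^2\mu^2/50\}\ge3n/2$$

elements, which is impossible. By continuity, the path stays in the closed ball $\mathcal B$ of radius $R=2\tau Kn_0$ around $\beta^0$.

*Step 2: the decrease in one iteration.* Let $h=D(\cdot,\beta^{k-1})\ge0$, so that $\nabla h(\beta^k)=-g_k$. By (3), $\|g_k\|\le2R\Lambda$. Thus $\beta^k+g_k/\Lambda$ is within $3R$ of $\beta^0$, and

$$0\le h(\beta^k+g_k/\Lambda)\le h(\beta^k)-\|g_k\|^2/(2\Lambda).$$

Together with (4), this gives

$$L(\beta^{k-1})-L(\beta^k)\ge\|g_k\|^2/(2\Lambda). \tag{A.1}$$

*Step 3: polynomial approximation, uniformly in the responses.* Fix $0<\eta\le1$ and put $\ell=\log(e/\eta)$. The functions $\phi$ and $\phi'$ are bounded. By Assumption 1 there is thus $C_1\ge1$ such that the rows with $\|X_i\|>C_1\ell$ contribute at most $\eta/2$ to $f$ and to $\|\nabla f\|$.

For the other rows, $|X_i(\beta-\beta^0)|\le H:=C_1R\ell$ on $\mathcal B$. For every real $r$ and complex $s$,

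$$|\phi(r-s)|\le2e^{|s|^2/\gamma}.$$

By Cauchy's estimate on $|s|=2H$, the $j$th Taylor coefficient of $s\mapsto\phi(r-s)$ is at most $2e^{4H^2/\gamma}(2H)^{-j}$ in modulus. Truncation at degree $d=\lceil C\ell^2\rceil\ge2$ therefore approximates this function and its derivative on $[-H,H]$ within $\eta/(2C_1\ell)$, whatever $r$ is. Summing over the rows, we obtain a polynomial $q$ of degree at most $d$ with

$$|f-q|\le\eta,\qquad\|\nabla f-\nabla q\|\le\eta\quad\text{on }\mathcal B. \tag{A.2}$$

*Step 4: nearly critical values.* We use two standard facts.

(a) Consider a subset of $\mathbb R$ defined by a first-order formula with a bounded number of variables and of real polynomials, each of degree at most $2d$. It is a union of at most $d^{C'}$ points and intervals, where $C'$ depends only on those two bounds. This follows from effective quantifier elimination (Basu et al., 2006, Chapter 14).

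(b) Apart from finitely many points, the domain of a semialgebraic function of one variable splits into finitely many open intervals. On each, the function is $C^1$ and either constant or strictly monotone (van den Dries, 1998, Chapters 3 and 7).

Put $\psi=q+P$, and define the compact sets

$$E=\{\beta\in\mathcal B:\ \|\nabla q(\beta)+\zeta\|\le3\eta\text{ for some }\zeta\in\partial P(\beta)\},\qquad I=\psi(E).$$

For $t\in I$, let $\sigma(t)$ be the lexicographically smallest point of $E\cap\psi^{-1}(t)$. By (a), $I$ and all the sets $\{t:\sigma_j(t)=a\}$ have at most $d^{C'}$ components, with $C'$ depending only on $p$.

Apply (b) to the coordinates of $\sigma$, and refine the intervals so that each coordinate has constant sign on each. A value $a$ is taken by $\sigma_j$ at most $d^{C'}$ times on its strictly monotone pieces. Since $\sigma_j$ ranges over an interval of length $2R$,

$$\int_I|\sigma_j'(t)|\,dt\le2Rd^{C'}.$$

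On each piece, a coordinate of $\sigma$ that vanishes also has zero derivative. Differentiating $\psi(\sigma(t))=t$ therefore gives $1=\{\nabla q(\sigma)+\zeta\}^T\sigma'$ for every $\zeta\in\partial P(\sigma)$. As $\sigma(t)\in E$, it follows that $1\le3\eta\|\sigma'(t)\|$. Integrating, we find that $I$ has length at most $6pR\eta d^{C'}$.

*Step 5: counting.* Suppose that $\eta<\|g_k\|\le2\eta$. By (3) and (A.2), $\beta^k\in E$ and $L(\beta^k)$ lies within $\eta$ of $I$. This neighbourhood of $I$ consists of at most $d^{C'}$ intervals, of total length at most $C\eta d^{C'}$. By (A.1), the values $L(\beta^k)$ for different such $k$ are at least $\eta^2/(2\Lambda)$ apart. Hence there are at most $C\Lambda d^{C'}/\eta$ such indices.

Sum this bound over $\eta=2^j\delta\le1$, $j\ge0$. Since $0\le L\le1$ along the iterates, (A.1) also shows that at most $2\Lambda$ indices have $\|g_k\|>1$. Every remaining iterate has $\|g_k\|\le\delta$ and is $\delta$-stationary. ∎

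**Proof of Theorem 2.** We construct a loss with a sphere of minimizers and tilt it slightly with the penalty.

*The population loss.* Let the row vector $\xi$ be uniform on the unit sphere, and put

$$h_0(s)=E\exp\{-(\sqrt\gamma-s\xi_1)^2/\gamma\},\qquad s\ge0 .$$

We have $h_0(0)=e^{-1}$, $h_0'(0)=0$, $h_0''(0)=-\phi''(\sqrt\gamma)/p>0$ and $h_0(\infty)=0$. Choose $w>0$ with $4w<\max h_0-e^{-1}$. The set $\{s:h_0(s)\ge\max h_0-4w\}$ then lies in some $[s_1,s_2]\subset(0,\infty)$.

Let $T=2s_2+1+\sqrt\gamma$. Independently of $\xi$, let $U$ equal $\sqrt\gamma$ with probability $1-2w$. With probability $w$ each, let it be uniform on $[-T,T]$ or on $[t-T,t+T]$. Then

$$F_0(\beta):=E\phi(U-\xi\beta)=1-h(\|\beta\|),$$

where $|h-h_0|\le2w$ and $h(\infty)=0$. So $h$ attains its maximum at some $s_*\in[s_1,s_2]$, and $h(s_*)>e^{-1}$.

For $\|\beta\|\le2s_2$, conditioning on $\xi$ gives

$$E\{v''(U-\xi\beta)\xi^T\xi\}\succeq\frac w{2Tp}\left\{\int_{-\sqrt\gamma}^{\sqrt\gamma}v_{\rm h}''+\int_t^{t+1}v''\right\}I_p=:2\kappa I_p .$$

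Here $\kappa\ge c\{1+v'(t+1)-v'(t)\}$, because $\sqrt\gamma>t_0$.

*The data.* Take $\beta^0=s_*(1,1,0,\dots,0)^T/\sqrt2$ and $P(\beta)=4\delta|\beta_1|$. Let $\mathcal B$ be the closed ball of radius $s_*/4$ around $\beta^0$. Put $\mu=1/4$, and choose $K$ with $e^{1/K}\le2$ and $\Pr(|\xi_1|\le1/K)<\mu^2/25$.

Draw $(X_i,y_i)$ as independent copies of $(\xi,U)$. By uniform laws of large numbers, for all large $n$ some sample satisfies Assumptions 1 and 2 and, on $\mathcal B$,

$$|f-F_0|\le\delta/4,\qquad\|\nabla f-\nabla F_0\|\le\delta/4,\qquad\nabla^2V\succeq\kappa I_p .$$

For small $\delta_0$ we have $L(\beta^0)\le1-e^{-1}+\delta/4+4\delta s_2\le3/4$, which is Assumption 3. Also $|r_i(\beta^0)|\le|t|+T+s_2$.

*No point of $\mathcal B$ is $\delta$-stationary.* On $\mathcal B$ we have $\beta_1,\beta_2\ge0.45s_*$ and $\|\beta\|\le1.25s_*$. Let $e$ be the unit vector in the direction $(\beta_2,-\beta_1,0,\dots,0)^T$. Then $e^T\nabla F_0=0$ and $e^T\nabla P\ge1.44\delta$. Hence $\|\nabla L\|>\delta$.

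*The exit time.* Suppose that $\beta^k$ is the first iterate outside $\mathcal B$; if there is none, we are done. Shorten the last step so that it ends on the boundary, and call the steps $\Delta_1,\dots,\Delta_k$. Since $\beta^0$ minimizes $F_0$, (4) gives

$$\frac\kappa2\sum_{l\le k}\|\Delta_l\|^2\le L(\beta^0)-\min_{\mathcal B}L\le\delta(1/2+s_2).$$

By the Cauchy–Schwarz inequality, $(s_1/4)^2\le k\sum_l\|\Delta_l\|^2$. Thus $k\ge c\kappa/\delta$, and the theorem follows after decreasing $c$. ∎

**Proof of Proposition 1.** Since $a^2+ar+r^2\ge3r^2/4$,

$$\{v_{\rm q}'(a)-v_{\rm q}'(r)\}(a-r)\ge r^2(a-r)^2/\gamma^2=\tfrac14v_{\rm q}''(r)(a-r)^2 .$$

With $\Delta=\beta^k-\beta^0$, averaging over the residuals gives

$$\{\nabla V(\beta^k)-\nabla V(\beta^0)\}^T\Delta\ge\tfrac14\Delta^T\nabla^2V(\beta^0)\Delta .$$

Let $\nu$ be the smallest eigenvalue of $\nabla^2V(\beta^0)$. Summing (3), we obtain for every data set

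$$\nu\,\|\beta^k-\beta^0\|\le4\sum_{l\le k}\|g_l\|,\qquad\|g_l\|\le\frac{\sup|\phi'|}n\sum_i\|X_i\|+\|\lambda\| . \tag{A.3}$$

Adding $M$ to $Y_j$ changes $r_j$ by $M$ and every other $r_i$ by $-\rho w_{ij}M$. The spanning condition gives $\nu\ge cM^2$ for large $M$. The bound on $\|g_l\|$ does not involve $M$. ∎

**Proof of Theorem 3.**

*The limit of the Hessian.* The series defining $\mathcal V$ converges because $2/\alpha>1$ and $E\|Q_1\|<\infty$. Since $EQ_1$ is positive definite, almost surely so is some partial sum of the $Q_l$, and hence so is $\mathcal V$.

Write $\bar A=I_{n/m}\otimes A$ and $\tilde\varepsilon=\bar A\varepsilon$. Then

$$\sum_i\tilde\varepsilon_i^2X_i^TX_i=\sum_j\varepsilon_j^2Z_j+\text{cross terms},\qquad Z_j=\sum_i\bar A_{ij}^2X_i^TX_i .$$

There are $O(n)$ cross terms, each containing a product of two different errors. They have bounded moments of any fixed order $s\in(\alpha/2,\min(\alpha,1))$. By subadditivity, their sum is $O_p(n^{1/s})=o_p(n^{2/\alpha})$.

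Order the $\varepsilon_j^2$ decreasingly, breaking ties at random. By LePage et al. (1981), the first $l_0$ terms, divided by $n^{2/\alpha}$, converge jointly in distribution to $(c_0/\Gamma_l)^{2/\alpha}$, $l\le l_0$. The normalized sum of the other terms tends to zero in probability as $n\to\infty$ and then $l_0\to\infty$.

The positions of the first $l_0$ terms are uniformly random and independent of $X$. With probability tending to one they lie in different blocks, so their matrices $Z_j$ are asymptotically distributed as $Q_1,\dots,Q_{l_0}$. The other terms remain negligible after multiplication by $Z_j$, by Markov's inequality conditionally on $\varepsilon$. Therefore

$$\mathcal V_n:=\frac4{\gamma^2}n^{-2/\alpha}\sum_i\tilde\varepsilon_i^2X_i^TX_i\ \to\ \mathcal V\quad\text{in distribution}.$$

Uniformly on bounded sets of $\beta$, we have $\sum_i\{r_i(\beta)-\tilde\varepsilon_i\}^2\|X_i\|^2=O_p(n)$. The Cauchy–Schwarz inequality and the law of large numbers over blocks now give, uniformly on bounded sets,

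$$a_n^{-1}\nabla^2V(\beta)=\mathcal V_n+o_p(1),\qquad\nabla f(\beta)=\nabla F(\beta)+o_p(1). \tag{A.4}$$

*The limit of the iterates.* Fix $T$. By (A.3) and (A.4), $\max_{k\le Ta_n+1}\|\beta^k\|=O_p(1)$. Write the difference of gradients in (3) as an integral of $\nabla^2V$ along the step. Then, uniformly in $k\le Ta_n$,

$$\beta^{k+1}-\beta^k=-a_n^{-1}\{\mathcal V_n^{-1}\nabla F(\beta^{k+1})+o_p(1)\}.$$

The field $\nabla F$ is bounded and Lipschitz, and $\|\mathcal V_n^{-1}\|=O_p(1)$. By Gronwall's inequality, $\beta^{\lfloor ta_n\rfloor}$ is uniformly within $o_p(1)$ of the solution of the differential equation with $\mathcal V_n$ in place of $\mathcal V$. That solution depends continuously on the positive definite matrix, which proves the convergence.

Along these iterates, the distance from $0$ to $\partial L(\beta^k)$ is $\|\nabla F(\beta^k)\|+o_p(1)$. The limit satisfies $\|\nabla F(x(t))\|>\delta$ on an initial interval. Since $0\le F\le1$, it also satisfies $\int_0^\infty\|\nabla F(x(t))\|^2dt\le\|\mathcal V\|$. Its gradient thus falls below $\delta$ at a finite time, which proves the last claim. ∎

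**Proof of Theorem 4.** We have $\nabla f(b)=O_p(n^{-1/2})$, and the Lipschitz constant of $\nabla f$ is $O_p(1)$.

(i) Let $d_n=\max_{k\le k_n}\|\beta^k-\beta^0\|$. By (3), $\max_{k\le k_n}\|g_k\|\le O_p(1)(d_n+n^{-1/2}\log n)$. From (A.3) and (A.4),

$$d_n\le O_p(k_n/a_n)\,(d_n+n^{-1/2}\log n).$$

Hence $d_n=o_p(n^{-1/2})$, and both claims follow.

(ii) There are constants $0<\kappa\le\Lambda_0$ and a ball $\mathcal B$ around $b$ such that, with probability tending to one, $\nabla^2f\succeq\kappa I_p$ on $\mathcal B$ and $\|\nabla^2V\|\le\Lambda_0$ everywhere. On $\mathcal B$,

$$L(\beta)-L(b)\ge\tfrac\kappa2\|\beta-b\|^2-O_p(n^{-1/2})\|\beta-b\| .$$

Thus $\hat\beta-b=O_p(n^{-1/2})$. Since $L(\beta^0)=L(b)+o_p(1)$, (4) shows that with probability tending to one the path never reaches the boundary of $\mathcal B$.

Put $e_k=L(\beta^k)-L(\hat\beta)$, so that $e_k\ge\frac\kappa2\|\beta^k-\hat\beta\|^2$. By (2), for every $\beta$,

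$$L(\beta^{k+1})\le L(\beta)+\tfrac{\Lambda_0}2\|\beta-\beta^k\|^2 .$$

Taking $k=0$ and $\beta=\hat\beta$ gives $e_1=O_p(1/n)$. Taking $\beta=\beta^k+s(\hat\beta-\beta^k)$ with $s=\kappa/(2\Lambda_0)$ gives

$$e_{k+1}\le(1-s+s^2\Lambda_0/\kappa)e_k=(1-s/2)e_k .$$

This proves the geometric bound, and it follows that $\sup_k\|\beta^k-b\|=O_p(n^{-1/2})$. In particular, the coordinates with $b_j\ne0$ stay nonzero.

If $\beta_j^k\ne0$ for some $k\ge1$, then (3) gives $\lambda_j\le\|\nabla f(\beta^k)\|+\Lambda_0\|\beta^k-\beta^{k-1}\|$. The right side is $O_p(n^{-1/2})$ uniformly in $k$. When $b_j=0$, the probability of this event tends to zero. ∎

**Proof of Theorem 5.** We have $P(\beta^k)\le L(\beta^0)\le1+P(\beta^0)$, so the iterates lie in a bounded set that does not depend on $M$. Write $r_i^k=r_i(\beta^k)$. The optimality condition for (2) is

$$\frac1n\sum_iX_i^T\{u'(r_i^{k+1})-v'(r_i^k)\}\in\partial P(\beta^{k+1}).$$

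The terms with $i\ge2$ and the right side are bounded uniformly in $k$ and $M$. Hence $|u'(r_1^{k+1})-v'(r_1^k)|\le C/M$.

Let $a=|y_1|+1$, so that $r_1^0\ge-a$. If $r_1^k\ge-a$ and $M>C/\phi'(a)$, then

$$u'(r_1^{k+1})\ge v'(-a)-C/M=u'(-a)+\phi'(a)-C/M>u'(-a).$$

Since $u'$ is nondecreasing, $r_1^{k+1}>-a$. By induction, $y_1-Mz\beta^k\ge-a$ for every $k$. ∎

**Proof of Proposition 2.** (i) We have $m_r'\le\phi'$ on $[0,|r|]$ and $m_r'\ge\phi'$ on $[|r|,\infty)$, so $m_r\ge\phi$. Both $m_r'$ and $\phi'$ are $(2/\gamma)$-Lipschitz.

The objective at step $k$ is therefore a convex function $L+h_k$, where $h_k\ge0$ and $h_k(\beta^k)=0$. The gradient of $h_k$ is globally Lipschitz with constant $4(n\gamma)^{-1}\sum_i\|X_i\|^2$, which Assumption 1 bounds. It follows that (4) holds with $h_k$ in place of $D(\cdot,\beta^k)$. Moreover $g_{k+1}:=-\nabla h_k(\beta^{k+1})$ belongs to $\partial L(\beta^{k+1})$ and satisfies (A.1), by the argument of Step 2. The proof of Theorem 1 uses nothing else about the iteration.

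(ii) Suppose that $\beta^l\to\bar\beta^l$ for some $l<k$. Then $|r_1(\beta^l)|\ge cM$ for large $M$. As a function of $\beta$, the first summand thus has Lipschitz constant at most $M\phi'(cM)\to0$. The other summands depend continuously on $\beta^l$.

Up to additive constants, the convex objectives therefore converge locally uniformly to the objective whose unique minimizer is $\bar\beta^{l+1}$. Their minimizers converge to $\bar\beta^{l+1}$, and induction completes the proof. ∎
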